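# Forward-backward-forward steps can overfit at every fixed step size: generalization of explicit Runge–Kutta gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit Runge–Kutta gradient methods with fixed coefficients and summable inertia, run on the empirical risk of smooth convex Lipschitz losses. The Dahlquist–Jeltsch matrix condition is known to be sufficient for contractivity on convex gradient systems. We prove that it is also necessary once redundant stages are removed, and that its failure causes overfitting. If it fails, there is a problem in dimension $O(N)$ on which, for every sample of size $N$, all iterates and all their averages have excess risk at least $c/\log^2N$. For small steps and nodes in $[0,1]$, the worst-case excess risk under the best output rule has exact order $N^{-1/2}$, $(\log N)^{-2}$ or $(\log N)^{-1}$, according as the smallest weight is positive, zero or negative. Without regularizer and constraint, Tseng's method and the inertial forward-backward-forward algorithm of Cholamjiak, Cholamjiak and Kankam have the middle rate for all admissible constant step sizes. Halving their correction term restores the rate $N^{-1/2}$.

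**Keywords:** Forward-backward-forward method, Runge–Kutta method, contractivity, overfitting, stochastic convex optimization.

**2020 MSC:** 65K05, 65L20, 68Q32, 90C25.

## 1. Introduction and preliminaries

Training a model often amounts to solving
$$\min_{x\in\Omega}\,(f(x)+g(x)),\tag{1.1}$$
where $f$ is a smooth convex training loss, $g$ is a convex regularizer and $\Omega$ is closed and convex. The result is then judged on new data. This paper asks which methods for (1.1) with several gradient evaluations per step are guaranteed to perform well on such data.

Let $\mathcal F$ be the class of convex functions with $1$-Lipschitz gradient on Euclidean spaces of any dimension. A *learning problem* consists of $1$-Lipschitz losses $\ell(\cdot,z)\in\mathcal F$ and a distribution of $z$ such that the risk $F=\mathbb E\,\ell(\cdot,z)$ has a minimizer $x_*$ with $\|x_*\|\le1$. An independent sample $S=(z_1,\dots,z_N)$ gives the training risk $F_S=N^{-1}\sum_i\ell(\cdot,z_i)$. The *excess risk* of $x$ is $F(x)-F(x_*)$.

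In 2000, Tseng [19] introduced forward-backward-forward splitting. For $g=0$ it is the extragradient method [14]. In 2025, Cholamjiak, Cholamjiak and Kankam [8] combined it with inertia, a forward-backward step and a projection:
$$\begin{aligned}y^n&=x^n+\theta_n(x^n-x^{n-1}),& z^n&=\operatorname{prox}_{\eta g}(y^n-\eta\nabla f(y^n)),\\ w^n&=\operatorname{prox}_{\alpha g}(z^n-\alpha\nabla f(z^n)),& x^{n+1}&=P_\Omega\big(w^n+\alpha(\nabla f(z^n)-\nabla f(w^n))\big).\end{aligned}\tag{1.2}$$
For constant steps, their theorem gives weak convergence when $0<\eta<2$, $0<\alpha<1$, $\sum\theta_n<\infty$ and $\Omega$ meets $\operatorname{argmin}(f+g)$. They trained a classifier with (1.2) and observed no overfitting.

In 2016, Hardt, Recht and Singer [12] derived generalization bounds from the nonexpansiveness of gradient steps. This argument gives early-stopped gradient descent the optimal excess risk $O(N^{-1/2})$; see [7]. In 2021, Attia and Koren [3] proved that Nesterov's method is exponentially unstable, which does not by itself bound its risk from below. Risk lower bounds are known for gradient descent without a uniform smoothness bound [1, 6, 16], and for sharpness-aware methods with a perturbation of fixed radius [17].

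For $g=0$, the step in (1.2) is an explicit Runge–Kutta step. In 1979, Dahlquist and Jeltsch [9] characterized the Runge–Kutta methods with distinct nodes that are contractive for all *time-dependent* cocoercive fields. In 2020, Sanz-Serna and Zygalakis [15] noted that this condition is sufficient for convex gradient systems, and showed that one step of Runge's midpoint method can be expansive at arbitrarily small step sizes. Related one-step examples for the extragradient method appear in [11]. To our knowledge, necessity for general explicit methods, long-time instability and the consequences for learning have not been established.

The main results are as follows.

- For reduced explicit methods, the Dahlquist–Jeltsch condition is equivalent to nonexpansiveness on $\mathcal F$, to subexponential sensitivity, and to an $O(n/N)$ generalization gap after $n$ steps. When it fails, no stopping or averaging rule gives a polynomial learning rate (Theorems 2.2 and 2.3).
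- For small fixed steps and nodes in $[0,1]$, the sign of the smallest weight determines the exact learning rate (Theorem 2.5).
- Without regularizer and constraint, (1.2) with constant steps needs $\exp(\Theta(\varepsilon^{-1/2}))$ samples to guarantee excess risk $\varepsilon$. With half the correction, it needs $\Theta(\varepsilon^{-2})$ (Theorem 3.1).

We use three standard facts. First, every $f\in\mathcal F$ satisfies [4]
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.\tag{1.3}$$
Second, if $\psi$ is convex and $1$-Lipschitz, its Moreau envelope $\tilde\psi(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$ is $1$-Lipschitz and belongs to $\mathcal F$ [4]. Moreover,
$$q\in\partial\psi(u-q)\ \Longrightarrow\ \nabla\tilde\psi(u)=q,\quad\tilde\psi(u)=\psi(u-q)+\tfrac12\|q\|^2,\tag{1.4}$$
$$\Lambda-\tfrac12\|\nabla\Lambda\|^2\le\tilde\psi\le\psi\quad\text{for every affine }\Lambda\le\psi.\tag{1.5}$$
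Third, if replacing one example always moves an output $x_S$ by at most $\delta$, then $\mathbb E[F(x_S)-F_S(x_S)]\le\delta$ [5].

Section 2 proves the general theorems. Section 3 applies them to (1.2) and to classical methods, and Section 4 concludes.

## 2. Main theorems

A *tableau* is a strictly lower triangular $s\times s$ matrix $A=(a_{ij})$ together with weights $b\in\mathbb R^s$ such that $\beta:=\sum_ib_i>0$. The step size is absorbed in $(A,b)$. Put $c_i=\sum_ja_{ij}$; the *nodes* are $c_i/\beta$.

Throughout, the tableau is *reduced*: the rows of $A$ are pairwise distinct, and for each $j$ one of $b_j,a_{1j},\dots,a_{sj}$ is nonzero. In particular, $b_s\ne0$. Merging equal stages and deleting unused ones reduces any tableau without changing the method.

**Algorithm 2.1** (Inertial Runge–Kutta gradient method).

**Initialization:** Fix $\theta_n\ge0$ with $\sum\theta_n<\infty$, and let $x^0=x^1=0$.

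**Step 1.** Set $y^n=x^n+\theta_n(x^n-x^{n-1})$.

**Step 2.** For $i=1,\dots,s$, set $u_i^n=y^n-\sum_{j<i}a_{ij}\nabla f(u_j^n)$.

**Step 3.** Set $x^{n+1}=T_fy^n:=y^n-\sum_ib_i\nabla f(u_i^n)$, and repeat with $n+1$.

In learning, $f=F_S$. An *output rule* uses the loss and the sample to select a point of $\operatorname{conv}\{x^n,y^n:n\ge1\}$. This includes all stopping and averaging rules. Define
$$\mathcal R_N=\inf_{\text{output rules}}\ \sup_{\text{learning problems}}\ \mathbb E\,[\text{excess risk of the output}].$$
The letters $c,C$ denote positive constants depending only on $A$, $b$ and $(\theta_n)$, all of which are independent of $N$.

The Dahlquist–Jeltsch matrix $M$ has entries
$$m_{ij}=2b_i\delta_{ij}+b_ia_{ij}+b_ja_{ji}-b_ib_j.$$
For any vectors $r,q_1,\dots,q_s$, expanding the square gives
$$\Big\|r-\sum_ib_iq_i\Big\|^2=\|r\|^2-2\sum_ib_i\Big\langle q_i,\,r-\sum_ja_{ij}q_j-q_i\Big\rangle-\sum_{i,j}m_{ij}\langle q_i,q_j\rangle.\tag{2.1}$$
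We also have
$$M\succeq0\ \Longrightarrow\ b_i>0\text{ for all }i.\tag{2.2}$$
Indeed, $m_{ii}=2b_i-b_i^2$ forces $b_i\ge0$. If $j$ were the last index with $b_j=0$, then $m_{jj}=0$ while $m_{ij}=b_ia_{ij}\neq0$ for some $i>j$, which is impossible.

**Theorem 2.2.** *Suppose that $M\not\succeq0$. For every sufficiently large $N$, there is a learning problem in dimension at most $CN$, with $\ell\ge0$ and $\ell(x_*,z)=0$ for all $z$, such that for every sample of size $N$:*

1. *all points generated by Algorithm 2.1 lie in the unit ball, and $F_S(x^n)\le1/N$ for $n\ge C\log N$;*
2. *$F(x)\ge c/\log^2N$ for all $x\in\operatorname{conv}\{x^n,y^n:n\ge1\}$;*
3. *if some $b_i<0$, then $F(x)\ge c/\log N$ for all such $x$.*

*Proof.* A *query* is a pair $k=(n,i)$. Queries are ordered lexicographically, and the *time* of $k$ is $t_k=n\beta+c_i$. Distinct times differ by at least $c$, and at most $s$ queries share a time.

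The algorithm is linear in the gradients it receives. We therefore prescribe a gradient at every query, which determines all the points, and then construct losses with these gradients. If a query has point $u$ and gradient $q$, we call $u-q$ its *proximal point*.

The trajectory will record the sample, convert the record into a short code vector, and amplify that vector. Recording and decoding follow [16], and the penalty on nearly orthogonal codes follows [10]. Amplification at increasing scales appears in [3], separation of stages by a large drift in [15], and interpolation through Moreau envelopes in [18]. Step 2 plays the role of the separation argument of [13] in B-stability theory.

**Step 1: an expanding step.** Identify $\mathbb R^2$ with $\mathbb C$. We claim that there are $q_1,\dots,q_s\in\mathbb C$ such that, for $r=1$,
$$\Big\langle q_i,\,r-\sum_ja_{ij}q_j-q_i\Big\rangle\ge0\quad\text{for all }i,\qquad\Big|r-\sum_ib_iq_i\Big|\ge r+c.\tag{2.3}$$
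Choose $\xi\in\mathbb R^s$ and $\zeta>0$ with $\xi^TM\xi+2\beta\zeta<0$, and let
$$q_i=\big(\lambda^2(\xi_i^2+\xi_i(A\xi)_i+\zeta),\ \lambda\xi_i\big).$$
The inner products in (2.3) equal $\lambda^2\zeta+O(\lambda^4)$. By (2.1), the squared modulus is $1-\lambda^2(2\beta\zeta+\xi^TM\xi)+O(\lambda^4)$. A small $\lambda>0$ proves the claim.

If some $b_j<0$, we instead take $q_j=1$ and all other $q_i=0$. Then (2.3) holds for every real $r\ge1$.

**Step 2: separating queries with equal times.** In this step, let $n$ range over $\mathbb Z$ and omit inertia. Finitely supported scalar gradients $\gamma_k$ produce the points $w_k=-\sum_jh_{kj}\gamma_j$, where $h_{(n,i),(n',j)}$ equals $b_j$, $a_{ij}$ or $0$ according as $n'<n$, $n'=n$ or $n'>n$. The rows of $(h_{kj})$ are pairwise distinct, because those of $A$ are and $b_s\ne0$.

Call $\gamma$ *admissible* if
$$t_k=t_l,\ \gamma_k>\gamma_l\quad\Longrightarrow\quad w_k-\gamma_k>w_l-\gamma_l.$$
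For example, $\gamma=0$ is admissible. Call two queries *tied* if they have the same time and the same gradient. Let $\mathcal K$ be a finite block of consecutive steps containing every query that shares a time with a query of step $0$. Choose an admissible $\gamma$ with the fewest tied pairs in $\mathcal K$.

Suppose that $k<l$ is a tied pair in $\mathcal K$, with $l$ minimal. Choose $j$ with $h_{lj}\ne h_{kj}$. Rows $k$ and $l$ agree before $\mathcal K$ and from $l$ onward, so $j\in\mathcal K$ and $j<l$. By minimality of $l$, these rows agree at every other query tied to $j$. Adding a small constant to $\gamma$ on the tie class of $j$ therefore lets us assume $w_k\ne w_l$. This preserves admissibility and all ties.

Now add $\lambda w_i$ to $\gamma_i$ for each query $i$ in the tie class of $k$. For small $\lambda>0$, this preserves admissibility, creates no tie and unties $k$ and $l$, a contradiction. Hence no query of step $0$ is tied to another query.

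Let $\mathcal T$ be the finite set of times of step $0$ and of the support of $\gamma$. For each $t\in\mathcal T$, admissibility gives a convex piecewise affine function with slope $\gamma_k$ near $w_k-\gamma_k$ for all $k$ with $t_k=t$. Let $\chi_k$ be its affine piece there. For $t_k=t_l\in\mathcal T$,
$$\chi_k=\chi_l\ \text{ if }k,l\text{ are tied},\qquad\chi_k(w_l-\gamma_l)<\chi_l(w_l-\gamma_l)\ \text{ otherwise}.\tag{2.4}$$
Fix an integer $Q$ with $\mathcal T\subset[-(Q-1)\beta,(Q-1)\beta]$.

**Step 3: recording and amplifying the sample.** We choose parameters in this order: $\mu$ small, $\kappa$ large, $\nu_0$ small, $\nu$ small, and $N$ large. In Steps 3–6, implicit constants are independent of these parameters unless indicated. Fix $n_0$ with $\theta_n\le\mu$ for $n\ge n_0$. Set
$$\sigma=\frac{\nu_0}{\log N},\qquad(\bar\lambda,\varrho)=\begin{cases}(\nu\sigma,\ \nu\sigma),&\min_i b_i\ge0,\\ (\nu\sigma/\sqrt{\log N},\ \nu\sigma\sqrt{\log N}),&\min_i b_i<0.\end{cases}$$

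Let $z$ be uniform on $\{1,\dots,2N\}$. Identify a sample with $V=N^{-1}\sum_ie_{z_i}\in\mathbb R^{2N}$, and write $z\in V$ if $z$ occurs in it. There are at most $8^N$ such vectors, at mutual distance at least $1/N$. Each receives a unit code $v_V\in\mathbb R^d$, chosen below. Points have the form
$$x=(\tau,w,p,U)\in\mathbb R\times\mathbb R^K\times\mathbb R^{2N}\times\mathbb C^d,$$
with the real inner product. The $(p,U)$-gradients vanish except as follows, in the *active steps* $n_m=\lceil\log N\rceil+2Qm$, $1\le m\le K$.

(a) At $(n_1,s)$, the loss with index $z$ has $p$-gradient $e_z/N$, so $F_S$ has $p$-gradient $V/N$. Throughout step $n_2$ we then have $p=p_V:=\lambda V$, where $\lambda=-b_s(1+O(\mu))/N$.

(b) At $(n_2,s)$, the gradient is $(p_V/2,\delta v_V)$, where $\delta=|\lambda|/(4N)$.

(c) From then on, $U$ is a complex multiple of $v_V$, with a coefficient independent of $V$. For $m\ge3$, let $r_m$ be this coefficient at $y^{n_m}$, so that $|r_3|\asymp N^{-2}$. If $|r_m|\ge\varrho$, stop and put $K=m-1$, $r_*=r_m$. Otherwise put $\lambda_m=\min\{|r_m|,\bar\lambda\}$, and prescribe the $U$-gradient $\lambda_m\frac{r_m}{|r_m|}q_iv_V$ at $(n_m,i)$.

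In both cases (2.3) applies with $r=|r_m|/\lambda_m$. An inactive step multiplies the velocity in $U$ by $\theta_n\le\mu$. By induction, this velocity is $O(\lambda_m)$ after step $n_m$, and the subsequent inertial drift is $O(\mu\lambda_m)$. Thus
$$c\lambda_m\le|r_{m+1}|-|r_m|\le C\lambda_m.$$
It follows that $K\le C\log N$, $\varrho\le|r_*|\le C\varrho$ and $\sum\lambda_m^2\le C\bar\lambda\varrho$. Put $\epsilon_1=\epsilon_2=1/N$ and $\epsilon_m=\max\{1/N,\lambda_m\}$ for $m\ge3$. Then
$$\epsilon_m\le\epsilon_{m+1}\le C\epsilon_m,\qquad\sum_{m\le K}\epsilon_m^2\le C\nu^2\sigma^2.\tag{2.5}$$

Let $R_kv_V$ be the $U$-component of the proximal point of $k$. The numbers $R_k$, and the coefficients of all generated points, have modulus at most $C_*|r_*|$ for a constant $C_*\ge1$. For $n>n_K$, the coefficients of $x^n$ and $y^n$ are within $|r_*|/8$ of $r_*$. Random signs and Hoeffding's inequality give codes in dimension $d\le CN$ with
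$$|\langle v_V,v_{V'}\rangle|\le\frac1{2C_*}\qquad(V\ne V').\tag{2.6}$$

Call $k$ *marked by $m$* if $t_k-n_m\beta\in\mathcal T$. Let $k'$ then denote $k$ shifted back by $n_m$ steps, and prescribe the gradient $\kappa\epsilon_m\gamma_{k'}$ in the coordinate $w^{(m)}$ of $w$. All other $w$-gradients vanish. At every query, $w^{(m)}/(\kappa\epsilon_m)$ differs by $O(\mu)$ from the corresponding point of Step 2.

**Step 4: the clock coordinate $\tau$.** Put $T_0=(n_1-Q)\beta$, $T_1=(n_K+Q)\beta$ and $T_2=1/(8\sigma)$. Choose $\nu_0$ so that $T_1\le T_2/10$. Let $\epsilon(t)=\epsilon_m$ on $[(n_m-Q)\beta,(n_m+Q)\beta)$, and let $\epsilon(t)=0$ elsewhere. Define
$$P(t)=\sigma-\frac{\kappa^3}{\sigma}\int_{-\infty}^t\epsilon^2\quad(t\le T_2),\qquad P(t)=P(T_2)e^{-\mu(t-T_2)}\quad(t>T_2).$$
By (2.5), a small $\nu$ ensures $P(T_2)\ge\sigma/2$ and $0\le-P'\le\mu P$. Prescribe the $\tau$-gradient $-P(t_k)$ at $k$. Let $X_k$ and $Y_n$ be the $\tau$-components of the proximal point of $k$ and of $y^n$.

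Since $P(t_{(n,i)})=(1+O(\mu))P(n\beta)$ and $\theta_n\to0$, the velocity in $\tau$ lies in $[0,CP(n\beta)]$. Hence, for $n\ge n_0$,
$$Y_{n+1}-Y_n=(\beta+O(\mu))P(n\beta),\qquad X_{(n,i)}=Y_n+(c_i+1+O(\mu))P(n\beta).$$
So $X_k-\int_0^{t_k}P$ changes by $O(\mu P(n\beta))$ between consecutive queries. Summing, and using the gap between distinct times, gives
$$X_l-X_k=(1+O(\mu))\int_{t_k}^{t_l}P\qquad(t_k<t_l,\ t_l\ge T_0).\tag{2.7}$$
If $k$ lies in the first $n_0$ steps, there is an additional error $O_\mu(\sigma)$. It is absorbed because the integral is then at least $c\sigma\log N$. The same estimates give
$$\tau_\infty:=\sup_kX_k\in[\tfrac1{20},\tfrac14],\qquad X_k\le\tfrac1{40}\ \text{ if }t_k\le T_1.$$

For consecutive times $t<t'$ with $t'>T_0$, let $\omega_t$ be the midpoint of $\max_{t_k\le t}X_k$ and $\min_{t_k\ge t'}X_k$. Set
$$\psi_0(\tau)=\sum_t\,(P(t)-P(t'))\,(\omega_t-\tau)_+.$$
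This function is convex, nonnegative and zero on $[\tau_\infty,\infty)$. By (2.7), its slope at $X_k$ is $-P(t_k)$. Let $\Lambda_k^0$ be its tangent there, which depends only on $t_k$.

Again by (2.7), $|X_l-\omega_t|\ge\frac14|\int_\xi^{t_l}P|$ for every $\xi\in[t,t']$. Summing over the kinks between $X_k$ and $X_l$ gives
$$\Lambda_l^0(X_l)-\Lambda_k^0(X_l)\ge\frac{\kappa^3}{8}\int_J\epsilon(t)^2\,|t-\tilde t\,|\,dt.\tag{2.8}$$
Here $J$ is the part of $[T_0,T_1]$ between $t_k$ and $t_l$, and $\tilde t$ is its endpoint nearest to $t_l$.

Finally, fix a query $k^\circ$ with time in $(T_2-\beta,T_2]$. It is unmarked, and
$$X_{k^\circ}=\tau_\infty-o(1),\qquad\Lambda^0_{k^\circ}(\tau)\ge\tfrac\sigma2(X_{k^\circ}-\tau)\quad(\tau\le X_{k^\circ}).\tag{2.9}$$

**Step 5: the losses.** Fix $z$. For $V\ni z$, let $Z_{k,V}$ be the proximal point of $k$, using the gradient $e_z/N$ in case (a). Define
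$$\Lambda_{k,V}(x)=\Lambda_k^0(\tau)+\Lambda_k^1(w)+\Lambda^2_{k,V}(p,U)$$
as follows. If $k$ is marked by $m$, put $\Lambda_k^1(w)=\kappa^2\epsilon_m^2\,\chi_{k'}(w^{(m)}/(\kappa\epsilon_m))$. Otherwise put $\Lambda_k^1=0$. The function $\Lambda^2_{k,V}$ is affine with the prescribed $(p,U)$-gradient. Its value at $Z_{k,V}$ is $\|p_V\|^2/8$ if $k=(n_2,s)$, and $0$ otherwise.

Let $\ell(\cdot,z)$ be the Moreau envelope of
$$\psi_z=\max\Big\{0,\ \sup_{k,\ V\ni z}\Lambda_{k,V},\ \max_{V\not\ni z}\Pi_V\Big\},\qquad\Pi_V(x)=\tfrac14\big(\langle r_*v_V,U\rangle-\tfrac12|r_*|^2\big).$$
For large $N$, all slopes have norm at most $1$.

Put $x_*=(1,0,0,0)$. We have $\Lambda_k^0(1)\le-\frac34P(t_k)$. The other two terms vanish for unmarked $k$, and are $o(\sigma)$ at $x_*$ for marked $k$. Thus $\psi_z(x_*)=0$. So $\psi_z$ is finite, and we have a learning problem with $\ell\ge0=\ell(x_*,z)$.

**Step 6: the losses have the prescribed gradients.** By (1.4), it suffices to show that $\Lambda_{l,V'}$ attains the maximum defining $\psi_z$ at $Z=Z_{l,V'}$, for each $l$ and each $V'\ni z$.

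First, $\Lambda_{l,V'}(Z)\ge0$. This is clear for unmarked $l$. For marked $l$, (2.9) gives $\psi_0(X_l)\ge c\sigma$, while the other terms are $o(\sigma)$. Also, (2.6) gives $\Pi_V(Z)\le0$ for $V\not\ni z$. It remains to prove
$$\Lambda_{k,V}(Z)\le\Lambda_{l,V'}(Z)\qquad(V\ni z).\tag{2.10}$$

Suppose that $k$ belongs to step $n_m$ with $m\ge3$, and has $U$-gradient $qv_V$. By (2.3), $\langle q,R_k\rangle\ge0$, so
$$\Lambda^2_{k,V}(Z)=\langle q,R_l\rangle\langle v_V,v_{V'}\rangle-\langle q,R_k\rangle\le|q|\,|R_l-R_k|.\tag{2.11}$$
For $m=1,2$, the bound $\Lambda^2_{k,V}(Z)\le C\epsilon_m(\epsilon_m+|R_l-R_k|)$ follows from $\|p\|\le C/N$. The coefficients $R$ vary by $O(\epsilon_j)$ in the $2Q$ steps around $n_j$, and by $O(\epsilon_K)$ in total afterwards. With (2.5), we obtain for every active step
$$\Lambda^2_{k,V}(Z)\le C\epsilon_m^2+C\epsilon_m\int_J\epsilon.\tag{2.12}$$

*Case 1: $k=l$.* Only $\Lambda^2$ can depend on the sample. In case (a) it does not, and in case (c) we use (2.11). In case (b), the right side of (2.10) minus the left side is
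$$\tfrac18\|p_V-p_{V'}\|^2-\delta^2(1-\langle v_V,v_{V'}\rangle).$$
This is nonnegative, since $\|p_V-p_{V'}\|\ge4\delta$ for $V\ne V'$.

*Case 2: $k\ne l$ and $t_k=t_l$.* Here $\Lambda_k^0=\Lambda_l^0$ and $\Lambda^2_{l,V'}(Z)\ge0$. For small $\mu$, (2.4) gives $\Lambda_k^1(Z)\le\Lambda_l^1(Z)$. This suffices if $k$ is not in an active step. If $k$ is in step $n_m$, then $k'$ is untied, so the gap is at least $c\kappa^2\epsilon_m^2$. For large $\kappa$, this exceeds the bound $C\epsilon_m^2$ in (2.12).

*Case 3: $t_k\ne t_l$.* If neither query is marked, use the convexity of $\psi_0$. Otherwise $|J|\ge c$. Write $\epsilon[k]=\epsilon_m$ if $k$ is marked by $m$, and $\epsilon[k]=0$ if it is unmarked. By (2.5), $\epsilon$ changes by a bounded factor over bounded distances in $[T_0,T_1)$. The integral in (2.8) is therefore at least $cW$, where
$$W=\epsilon[k]^2(1+|J|)+\epsilon[l]^2+\int_J\epsilon^2.$$
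On the other hand, $|\Lambda_k^1(Z)|+|\Lambda_l^1(Z)|\le C\kappa^2W$. By (2.12) and $2ab\le a^2+b^2$, we have $\Lambda^2_{k,V}(Z)\le CW$. For large $\kappa$, the gap $c\kappa^3W$ dominates both terms.

This proves (2.10). By induction over the queries, the algorithm follows the prescribed trajectory for every sample.

**Step 7: the risks.** Along the trajectory, $|\tau|\le1/4$ and the other components are $o(1)$, so all points lie in the unit ball. For $n\ge C\log N$, (1.4) gives
$$F_S(y^n)=\psi_0(X_{(n,1)})+\tfrac12P(n\beta)^2\le P(n\beta).$$
From then on, both $P(n\beta)$ and $\|x^n-y^n\|$ decay geometrically. Increasing $C$ proves part 1.

Let $x$ be a convex combination of the points $x^n,y^n$, with total weight $\omega$ on $n\le n_K$. Put $\omega_0=1/(8C_*+8)$.

If $\omega\ge\omega_0$, the clock coordinate of $x$ is at most $\tau_\infty-\omega_0/40$. Then (1.5) and (2.9) give $F(x)\ge c\sigma$.

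If $\omega<\omega_0$, then $U=rv_V$ with $|r-r_*|\le|r_*|/4$, where $V$ is the observed sample. For each $z\notin V$, (1.5) gives
$$\ell(x,z)\ge\Pi_V(x)-|r_*|^2/32\ge|r_*|^2/32.$$
At least half of the indices $z$ are absent from $V$, so $F(x)\ge\varrho^2/64$.

Thus $F(x)\ge\min\{c\sigma,\varrho^2/64\}$, which proves parts 2 and 3. □

The next theorem characterizes stable methods. The implication (i)⇒(ii) is due to [9, 15].

**Theorem 2.3.** *The following are equivalent:*

(i) *$M\succeq0$;*

(ii) *$T_f$ is nonexpansive for every $f\in\mathcal F$;*

(iii) *$\sup_{f\in\mathcal F}\operatorname{Lip}(T_f^n)$ grows subexponentially in $n$;*

(iv) *$\mathbb E[F(x^n)-F_S(x^n)]\le Cn/N$ for all $n$, all $N$ and all learning problems.*

*If $M\succ0$, then $\mathcal R_N\asymp N^{-1/2}$.*

*Proof.* Apply (2.1) to the difference of two steps. With (1.3) and (2.2), this gives (i)⇒(ii). Clearly (ii)⇒(iii).

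Induction over the stages gives the following perturbation bound.

(P) If $f,\tilde f\in\mathcal F$ have gradients within $\zeta$ at the stages of $T_fy$, then the stages, stage gradients and results of $T_fy$ and $T_{\tilde f}y$ differ by at most $C\zeta$.

Assume (ii), and replace one example. By (P), the distance $d_n$ between the two runs satisfies
$$d_{n+1}\le(1+\theta_n)d_n+\theta_nd_{n-1}+C/N.$$
Since $\prod(1+2\theta_n)<\infty$, we get $d_n\le Cn/N$. This proves (iv), and the same bound for $\bar y=n^{-1}\sum_{j\le n}y^j$.

If (i) fails, Theorem 2.2 contradicts (iv) at $n=\lceil C\log N\rceil$. Next take $\theta_n=0$ in its construction, and two samples $V\ne V'$ containing the same $z$. After step $n_1$, both trajectories are orbits of $T_f$ for $f=\ell(\cdot,z)$. Their distance is at most $C/N$ at that moment, and at least $\varrho$ after step $n_K$. Hence $\operatorname{Lip}(T_f^n)\ge\sqrt N$ for $n\ge C\log N$. Taking $N=\lfloor e^{n/C}\rfloor$ contradicts (iii).

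Now let $M\succ0$. Put $\tilde f=F_S-\langle\nabla F_S(x_*),\cdot\rangle$ and $\zeta=\|\nabla F_S(x_*)\|$. Then $x_*$ minimizes $\tilde f$, and $\mathbb E\zeta^2\le1/N$. Apply (2.1) with $r=y-x_*$ and $q_i=\nabla\tilde f(u_i)$. Since $u_1=y$, positive definiteness and (1.3) give
$$\|T_{\tilde f}y-x_*\|^2\le\|y-x_*\|^2-c\langle q_1,y-x_*\rangle\le\|y-x_*\|^2-c\,(\tilde f(y)-\tilde f(x_*)).$$
By (P) and the recursion above, $x^j$ and $y^j$ stay within $\rho=C(1+n\zeta)$ of $x_*$ for $j\le n+1$. Also $\|y^{j+1}-T_{\tilde f}y^j\|\le C\zeta+2\theta_{j+1}\rho$. Summation gives $\sum_{j\le n}(\tilde f(y^j)-\tilde f(x_*))\le C\rho^2$, so
$$F_S(\bar y)-F_S(x_*)\le C\rho^2/n+\zeta\rho.$$
The expected excess risk of $\bar y$ is therefore at most $C(1/n+n/N)$. Take $n=\lceil\sqrt N\rceil$.

The matching lower bound is the usual two-point argument. Let $\ell(x,z)=zx/2+\phi(x)$ on $\mathbb R$, where $\phi$ is even, $\phi(0)=0$ and $\phi'(x)=\min\{(x-\frac12)_+,\frac12\}$ for $x\ge0$. Let $z\in\{-1,1\}$ have mean $\pm1/(2\sqrt N)$. The two sample laws have bounded relative entropy, so under one of them any rule errs in sign with probability at least $c$. Such an error costs at least $1/(8\sqrt N)$. □

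We turn to upper bounds for unstable methods. Write $D_f(y)=\max_i\|\nabla f(u_i)-\nabla f(y)\|$, where $u_i$ are the stages of $T_fy$.

**Theorem 2.4.** *Suppose that $\sum_{i,j}m_{ij}>0$ and that, for all $f\in\mathcal F$ and all $y$,*
$$f(T_fy)\le f(y)-c\|\nabla f(y)\|^2,\qquad\|\nabla f(T_fy)\|^2\le\|\nabla f(y)\|^2-cD_f(y)^2.\tag{2.13}$$
*Then $\mathcal R_N\le C/\log N$. If all $b_i\ge0$, then $\mathcal R_N\le C/\log^2N$.*

*Proof.* For a run on any $f\in\mathcal F$, put
$$G_n=\|\nabla f(y^n)\|,\quad e_n=\|y^n-x^n\|,\quad\Gamma_n=G_n+e_n,\quad D_n=D_f(y^n).$$
We have $e_{n+1}\le C\theta_{n+1}\Gamma_n$ and $G_{n+1}\le(G_n^2-cD_n^2)^{1/2}+e_{n+1}$. Summability of $(\theta_n)$ gives, for every $k$,
$$\sup_{n\ge k}\Gamma_n+\sum_{n>k}e_n+\Big(\sum_{n\ge k}D_n^2\Big)^{1/2}\le C\Gamma_k.\tag{2.14}$$

First take $f=F$. Put $E_n=F(y^n)-F(x_*)+e_n^2$ and $\rho_n=\max\{1,\max_{j\le n}\|y^j-x_*\|\}$. By (2.13) and smoothness,
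$$E_{n+1}\le E_n-cG_n^2-e_n^2+C\theta_{n+1}\Gamma_n^2.$$
Thus $E_{n+1}\le E_n-c\Gamma_n^2$ beyond a fixed index. Convexity and (2.14) give $E_n\le C\rho_n\Gamma_n$. Summing the resulting increments of $1/E_n$ yields $E_n\le C\rho_n^2/n$. Summing the descent inequality over $[n/2,n]$ and using (2.14) then yields $\Gamma_n\le C\rho_n/n$.

To bound $\rho_n$, note that $y^{j+1}=y^j-\beta\nabla F(y^j)+O(D_j+e_{j+1})$. Hence
$$\rho_{j+1}^2\le\rho_j^2+C\rho_j(D_j+e_{j+1})+C\Gamma_j^2.$$
Sum over $n\le j<2n$ and use (2.14) with the Cauchy–Schwarz inequality. This gives $\rho_{2n}\le(1+Cn^{-1/2})\rho_n$, so $\rho_n\le C$. Therefore
$$F(y^n)-F(x_*)\le C/n,\qquad\Gamma_n\le C/n.\tag{2.15}$$

As in [2], we compare this deterministic run with the run on $F_S$, which we mark by hats. Put $\Delta_n=\|\hat y^n-y^n\|$. Smoothness gives
$$F(\hat y^n)-F(x_*)\le2(F(y^n)-F(x_*))+\Delta_n^2.\tag{2.16}$$
Let $\zeta_n=\max_i\|\nabla F_S(u_i^n)-\nabla F(u_i^n)\|$, so that $\mathbb E\zeta_n^2\le s/N$. By (P) and the Lipschitz continuity of a step, there is $C_0>1$ such that
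$$\Delta_k+\|\hat x^k-x^k\|\le\Xi:=C_0^k\sum_{n\le k^2}\zeta_n.$$
Choose $k\asymp\log N$ with $C_0^k\le N^{1/4}$. Then $\mathbb E\,\Xi^2\le sk^4N^{-1/2}$. By (2.15) and (2.16), the output $\hat y^k$ has expected excess risk $O(1/k)$.

Now suppose $b\ge0$. Apply (2.1) to the steps of $T_{F_S}$ from $\hat y^n$ and from $y^n$. By (1.3), its middle term is nonpositive. The gradient differences satisfy $q_i=q_1+O(\hat D_n+D_n+\zeta_n)$. Since $\sum m_{ij}>0$, completing the square in $q_1$ bounds the last term of (2.1) by $C(\hat D_n+D_n+\zeta_n)^2$. Hence
$$\Delta_{n+1}\le\big(\Delta_n^2+C\hat D_n^2+CD_n^2\big)^{1/2}+C\zeta_n+\hat e_{n+1}+e_{n+1}.$$
Iterate from $k$ to $k^2$, apply (2.14) to both runs, and use $\hat\Gamma_k\le\Gamma_k+C\Xi$. This gives $\Delta_{k^2}\le C(1/k+\Xi)$. By (2.15) and (2.16), the output $\hat y^{k^2}$ has expected excess risk $O(1/k^2)$. □

**Theorem 2.5.** *Let $(A,b)$ be a reduced tableau with nodes in $[0,1]$. There is $h_0>0$ such that, for every fixed $h\in(0,h_0)$, Algorithm 2.1 with tableau $(hA,hb)$ satisfies*
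$$\mathcal R_N\asymp\begin{cases}N^{-1/2},&\min_ib_i>0,\\ (\log N)^{-2},&\min_ib_i=0,\\ (\log N)^{-1},&\min_ib_i<0.\end{cases}$$

*Proof.* The matrix of $(hA,hb)$ is $2h\operatorname{diag}(b)+O(h^2)$. For small $h$, its entries have positive sum, and it is positive definite if $\min b_i>0$. By (2.2) and Theorems 2.2–2.4, it remains to verify (2.13).

The first inequality follows from $T_fy=y-h\beta\nabla f(y)+O(h^2\|\nabla f(y)\|)$. For the second, put
$$v=T_fy-y,\quad q=\nabla f(y+v)-\nabla f(y),\quad\Theta=\langle q,v\rangle,\quad D=D_f(y).$$
By (1.3) and monotonicity along the segment, $\|\nabla f(y+tv)-\nabla f(y)\|^2\le\Theta$ for $0\le t\le1$. With constants independent of $h$,
$$v=-h\beta\nabla f(y)+O(hD),\qquad u_i=y+(c_i/\beta)v+O(hD).$$
Thus $D\le\sqrt\Theta+ChD$, so $D^2\le4\Theta$ for small $h$. Finally, for small $h$,
$$\|\nabla f(y+v)\|^2-\|\nabla f(y)\|^2=2\langle q,\nabla f(y)\rangle+\|q\|^2\le-\frac{2\Theta}{h\beta}+C\Theta\le-D^2.\qquad\square$$

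## 3. Application to forward-backward-forward learning

For (1.2), the exact rate holds on the whole admissible range of constant steps.

**Theorem 3.1.** *Consider (1.2) with $f=F_S$, $g=0$, $x^0=x^1=0$, fixed $\eta\in(0,2)$ and $\alpha\in(0,1)$, and any fixed summable sequence $\theta_n\ge0$.*

1. *If $\Omega$ contains the unit ball, parts 1 and 2 of Theorem 2.2 hold for (1.2).*
2. *If $\Omega$ is the whole space, then $\mathcal R_N\asymp(\log N)^{-2}$.*
3. *If $\Omega$ is the whole space and the last step is replaced by*
$$x^{n+1}=w^n+\tfrac\alpha2\big(\nabla f(z^n)-\nabla f(w^n)\big),$$
*then $\mathcal R_N\asymp N^{-1/2}$.*

*The same statements hold for Tseng's method, obtained by setting $z^n=y^n$.*

*Proof.* Before projection, (1.2) has the reduced tableau
$$A=\begin{pmatrix}0&0&0\\ \eta&0&0\\ \eta&\alpha&0\end{pmatrix},\qquad b=(\eta,0,\alpha).$$
Since $b_2=0$, (2.2) shows that Theorem 2.2 applies. Its trajectories stay in the unit ball, so the projection has no effect. This proves part 1 and the lower bound in part 2.

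For the upper bound, $\sum m_{ij}=(\eta+\alpha)(2+\alpha-\eta)>0$. Write $q_y,q_z,q_w,q_+$ for the gradients at $y,z,w$ and $x^+=z-\alpha q_w$. Smoothness and (1.3) give
$$f(z)\le f(y)-\eta(1-\tfrac\eta2)\|q_y\|^2,\qquad\|q_z\|^2\le\|q_y\|^2-(\tfrac2\eta-1)\|q_z-q_y\|^2.$$
They also give $\langle q_z,q_w\rangle\ge\|q_w\|^2$ and $\|q_w\|\ge(1-\alpha)\|q_z\|$. Hence
$$f(x^+)\le f(z)-\tfrac\alpha2(1-\alpha)^2\|q_z\|^2.$$
Finally, $\langle q_+-q_z,q_w\rangle\le0$ and $\|q_+-q_w\|\le\alpha\|q_z-q_w\|$. These yield the familiar extragradient estimate (compare [11])
$$\|q_+\|^2\le\|q_z\|^2-(1-\alpha^2)\|q_z-q_w\|^2.$$
Thus (2.13) holds, and Theorem 2.4 proves part 2.

In part 3, the weights are $(\eta,\alpha/2,\alpha/2)$. The eigenvalues of $M$ are $2\eta-\eta^2$, $\alpha$ and $\alpha-\alpha^2/2$. All are positive, so Theorem 2.3 applies. For Tseng's method, delete the first stage throughout. □

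In part 1, $x_*\in\Omega$ minimizes every loss. All assumptions of the convergence theorem in [8] therefore hold, and the algorithm does minimize the training risk. The overfitting comes from the correction term, and it occurs even when $\theta_n=0$.

Table 1 collects some consequences of Theorems 2.5 and 3.1.

**Table 1.** Worst-case rates without regularizer and constraint.

| Method | Fixed steps | $\mathcal R_N$ | Samples for excess risk $\varepsilon$ |
|---|---|---|---|
| Euler, classical fourth-order Runge–Kutta | small | $N^{-1/2}$ | $\Theta(\varepsilon^{-2})$ |
| (1.2) with half correction | all admissible | $N^{-1/2}$ | $\Theta(\varepsilon^{-2})$ |
| (1.2), Tseng's method | all admissible | $(\log N)^{-2}$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |
| Runge's midpoint method | small | $(\log N)^{-2}$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |
| Fifth-order Dormand–Prince | small | $(\log N)^{-1}$ | $\exp(\Theta(\varepsilon^{-1}))$ |

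The order barrier of [9] also becomes a barrier for learning.

**Corollary 3.2.** *Every explicit Runge–Kutta method of order at least five satisfies $\mathcal R_N\ge c/\log^2N$ for large $N$, at every fixed step size.*

*Proof.* Reduce the tableau and normalize it so that $\beta=1$. The conditions of order five give
$$\sum_ib_i\Big(\sum_ja_{ij}c_j-\tfrac12c_i^2\Big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.$$
If all weights were positive, the term $i=2$ would force $c_2=0$, and the first two rows of $A$ would coincide. So some weight is nonpositive, and (2.2) and Theorem 2.2 apply. □

## 4. Conclusion

For reduced explicit Runge–Kutta gradient methods with fixed coefficients, one matrix inequality decides nonexpansiveness, long-time stability and the $O(n/N)$ generalization bound on smooth convex losses. For small steps and nodes in $[0,1]$, exactly three learning rates occur. The full forward-backward-forward correction cancels one weight, which makes the worst-case sample complexity exponential. Half of the correction keeps the optimal rate.

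The lower bounds use specially constructed losses in dimension proportional to $N$, so they do not contradict the least-squares experiments in [8]. The matching upper bounds are proved without regularizer and constraint. Step sizes that shrink with $N$, and implicit methods, are not covered.

## References

[1] I. Amir, T. Koren, R. Livni, *SGD generalizes better than GD (and regularization doesn't help)*, Proc. COLT, (2021).

[2] I. Amir, R. Livni, N. Srebro, *Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization*, Proc. NeurIPS, (2022).

[3] A. Attia, T. Koren, *Algorithmic instabilities of accelerated gradient descent*, arXiv:2102.02167, (2021).

[4] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, (2011).

[5] O. Bousquet, A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., **2** (2002), 499–526.

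[6] T. Burla, R. Livni, *All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension*, arXiv:2602.08350, (2026).

[7] Y. Chen, C. Jin, B. Yu, *Stability and convergence trade-off of iterative optimization algorithms*, arXiv:1804.01619, (2018).

[8] P. Cholamjiak, W. Cholamjiak, K. Kankam, *An inertial projective forward-backward-forward algorithm for constrained convex minimization problems and application to cardiovascular disease prediction*, J. Math. Computer Sci., **37** (2025), 347–360.

[9] G. Dahlquist, R. Jeltsch, *Generalized disks of contractivity for explicit and implicit Runge–Kutta methods*, Technical report, Royal Institute of Technology, Stockholm, (1979).

[10] V. Feldman, *Generalization of ERM in stochastic convex optimization: the dimension strikes back*, Proc. NeurIPS, (2016).

[11] E. Gorbunov, N. Loizou, G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS, (2022).

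[12] M. Hardt, B. Recht, Y. Singer, *Train faster, generalize better: stability of stochastic gradient descent*, Proc. ICML, (2016).

[13] W. H. Hundsdorfer, M. N. Spijker, *A note on B-stability of Runge–Kutta methods*, Numer. Math., **36** (1981), 319–331.

[14] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[15] J. M. Sanz-Serna, K. C. Zygalakis, *Contractivity of Runge–Kutta methods for convex gradient systems*, SIAM J. Numer. Anal., **58** (2020), 2079–2092.

[16] M. Schliserman, U. Sherman, T. Koren, *The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization*, arXiv:2401.12058, (2024).

[17] M. Schliserman, S. Vansover-Hager, T. Koren, *Flat minima and generalization: insights from stochastic convex optimization*, preprint, (2025).

[18] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., **161** (2017), 307–345.

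[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.
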